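# Third Order: The Sharp Accuracy Barrier for Deep Graph Diffusion Layers with Shared Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a stack of graph diffusion layers can follow a convection-diffusion equation. The equation has smooth, time-independent, elliptic coefficients on a closed $d$-dimensional manifold. The layers share one stochastic matrix on $N$ data points, and the error is measured on smooth inputs over all layers. Once the depth exceeds a constant times $N^{2/d}$, we prove that the best possible error is of order $N^{-3/d}$. The lower bound holds for every placement of the points and assumes no local consistency. The upper bound comes from directed graphs that are third-order accurate on any point cloud, one order beyond the classical barrier for the truncation error of monotone schemes. At the same depth, symmetric weights cannot do better than $N^{-2/d}$.

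## 1 Introduction

Differential equations have become a common language for deep networks. Wang, Bao and Shi [1], continuing [2], impose six axioms on the map $\mathcal T_t$ from a base classifier to a network, and derive the convection-diffusion equation

$$\frac{\partial u}{\partial t}=Au:=v\cdot\nabla u+\sum_{i,j}\sigma_{i,j}\frac{\partial^2u}{\partial x_i\partial x_j},\qquad u(\cdot,0)=f. \tag{1}$$

Their network COIN realizes the diffusion on a graph whose nodes are the data points $x_1,\dots,x_N$. After rescaling the weights, its $K$ diffusion layers read

$$u^{k+1}=u^k+\frac1K\,Qu^k,\qquad (Qu)_i=\sum_jw_{ij}(u_j-u_i). \tag{2}$$

The weights in [1] are given or computed from a kernel, and learning them is proposed as a possible improvement. This leads to the question: *how closely can the layers (2) follow equation (1) if the nonnegative weights are chosen in the best possible way?*

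Numerical analysis suggests the answer $h^2$, where $h$ is the spacing of the points. With nonnegative weights, the truncation error $Qf-Af$ is at best of first order for convection [3] and of second order for diffusion [4]. Positive stencils on point clouds were developed by Seibold [5], and those of Ye and Tian [6] reach second order. Other classical obstructions concern the width of a consistent stencil [7, 8]. For kernel weights on random samples, Cheng and Wu [9] recently gave upper bounds directly for the error of the semigroup.

A barrier for the truncation error need not be a barrier for the solution, because local errors may cancel. This effect is called supraconvergence [10]. The closest earlier construction is due to Ditkowski [11], who alternates two stencils on a grid and obtains third-order convergence for the heat equation. That stencil has a negative off-diagonal weight, so it violates the comparison principle required in [1].

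In this paper we determine the barrier for the solution. For elliptic equations and deep networks, cancellation gains exactly one order. The gain is available with nonnegative weights on every point cloud, and no choice of points or weights gains more. It also requires a directed graph, since symmetric weights remain of second order.

## 2 Theoretical Results

We first state the assumptions on the network and on the equation.

### 2.1 Network-type assumptions

**[Shared Weights]** All layers in (2) use the same $Q$. For $t\in\mathbb T_K=\{0,\frac1K,\dots,1\}$ we write $S_t=(I+Q/K)^{Kt}$. We also allow continuous depth, $K=\infty$, with $S_t=e^{tQ}$ and $\mathbb T_\infty=[0,1]$.

This is the structure of the diffusion block of COIN. The weights may depend in any way on the points, the depth and the equation. They do not depend on the input $f$.

**[Comparison Principle]** We have $w_{ij}\ge0$ and $\sum_{j\ne i}w_{ij}\le K$.

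Equivalently, every $S_t$ is a stochastic matrix. A *network* is a choice of points, weights and depth with these two properties. Points may coincide, and edges may be arbitrarily long.

### 2.2 PDE-type assumptions

**[Compact Domain]** The points lie on a smooth, compact, connected submanifold $M\subset\mathbb R^n$ of dimension $d\ge1$, without boundary.

The flat torus gives the periodic version of the setting of [1].

**[Ellipticity]** In local coordinates $A$ has the form (1), with smooth time-independent coefficients and positive definite $\sigma$. We write $\mathcal T_t=e^{tA}$.

Fix an integer $m\ge6$. Functions on $M$ are identified with their values at the nodes when needed. The error of a network is

$$E=\sup_{\|f\|_{C^m}\le1}\ \sup_{t\in\mathbb T_K}\ \max_i\,\big|(S_tf)_i-\mathcal T_tf(x_i)\big|.$$

Every network has an invariant probability vector $\pi$, meaning $\pi Q=0$. Let $E_\pi\le E$ be the same error with the maximum over nodes replaced by the norm of $L^2(\pi)$. The *fill distance* of the points is $h=\max_{x\in M}\min_i\operatorname{dist}(x,x_i)$. Positive constants $c,C$ depend only on $M$, $A$ and $m$.

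**Theorem 1.** *Under the above assumptions, consider a network with $N$ nodes and depth $CN^{2/d}\le K\le\infty$, and any invariant probability vector $\pi$.*

1. *We have $E_\pi\ge cN^{-3/d}$.*
2. *If $Q$ is a normal operator on $L^2(\pi)$, then $E_\pi\ge cN^{-2/d}$.*

The second part covers reversible chains. With $\pi$ uniform, it also covers symmetric weights and translation-invariant stencils on periodic grids.

**Theorem 2.** *Under the above assumptions, for every point set with fill distance $h$ and every depth $1\le K\le\infty$, there is a network on these points with*

$$E\le Ch^3.$$

*If $K\ge h^{-2}$, each node needs at most $C$ outgoing edges.*

There are $N$-point sets with $h\le CN^{-1/d}$. Hence, for every depth $K\ge CN^{2/d}$,

$$cN^{-3/d}\le\inf E\le CN^{-3/d},$$

where the infimum is over networks with $N$ nodes and depth $K$. The proofs are given in the Supplementary Information.

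## 3 Constructive Results

### 3.1 A four-point layer

The gain of one order can be checked by hand for the heat equation on the circle. Let $N$ be even, $h=1/N$, $x_i=ih$ and $s=(-1)^i$. Set

$$(Qu)_i=\frac{5u_{i+3s}+3u_{i-s}+6u_{i-2s}-14u_i}{36h^2}. \tag{3}$$

All three weights are positive. For smooth $f$ and $g$, Taylor expansion gives

$$Qf=f''+\tfrac7{18}\,s\,h f'''+\tfrac7{12}\,h^2f''''+O(h^3),$$

$$Q(s\,h^3g)=-\tfrac49\,s\,hg-\tfrac23\,h^2g'+O(h^3).$$

The truncation error is only of first order. However, the corrected vector $\tilde f=f+\frac78\,s\,h^3f'''$ satisfies $Q\tilde f=f''+O(h^3)$.

If $u_t=u_{xx}$, it follows that $\partial_t\tilde u-Q\tilde u=O(h^3)$ and $\tilde u-u=O(h^3)$. Since $e^{tQ}$ is a contraction in the maximum norm, $e^{tQ}f-u(\cdot,t)=O(h^3)$ uniformly for $t\in[0,1]$.

### 3.2 Colored diffusion network

In (3), the parity of the node serves as one bit of memory for the random walk. On a general point cloud we replace parity by finitely many colors, each used throughout $M$.

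Most jumps keep the color and produce the drift and diffusion. Rare, longer jumps change the color, and the new color records their direction. The color then skews the subsequent short jumps. The correlation between direction and skewness can be tuned to cancel the fourth moments, which positivity prevents a single stencil from removing.

## 4 Discussion

### 4.1 Examples under the barrier

**Symmetric weights.** For isotropic diffusion on the torus or the sphere, the second-order barrier is already visible in the final output.

**Corollary 3.** *Let $M$ be a product of round circles or a round sphere, and let $A$ be a positive multiple of the Laplacian. For every network with symmetric weights and $K\ge CN^{2/d}$, there is $f$ with $\|f\|_{C^m}\le1$ and*

$$\Big(\frac1N\sum_i\big|(S_1f)_i-\mathcal T_1f(x_i)\big|^2\Big)^{1/2}\ge cN^{-2/d}.$$

The usual grid Laplacian attains this rate on the torus.

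**Random data.** Suppose the points are independent samples from a density bounded below. A union bound over small balls gives $h\le C'(\log N/N)^{1/d}$ with probability tending to one, where $C'$ also depends on the density. For $K\ge CN^{2/d}$, the best error on such data therefore lies between constant multiples of $N^{-3/d}$ and $(\log N/N)^{3/d}$.

### 4.2 More on the assumptions

**[Depth]** The threshold $N^{2/d}$ in Theorem 1 has the right order. Below it, a layer can be a high-order quadrature of the transition kernel. We include a proof of this familiar effect for completeness.

**Proposition 4.** *Under the assumptions of Section 2, if $K\le ch^{-2}$, there is a network on the given points with $E\le Ch^{m-2}$.*

**[Ellipticity]** For pure convection on separated points, cancellation gains nothing, and Godunov's first-order barrier holds for the solution as well.

**Proposition 5.** *Replace [Ellipticity] by $A=v\cdot\nabla$, where $v$ is smooth, time-independent and nowhere zero. If $N\ge2$ and the nodes have mutual distances at least $\rho$, then every network satisfies $E_\pi+1/K\ge c\rho$.*

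### 4.3 Extra comments

The weights in Theorem 2 are computed from $M$ and $A$. We make no claim that training finds them, and the constants are not optimized. For directed weights, Theorem 1 uses the error at intermediate layers. We leave open whether the maximum error at the final layer alone obeys the same bound.

## 5 Materials and Methods

We use two standard facts.

**(F1)** If $A$ is elliptic or $\sigma=0$, then $\|\mathcal T_tf\|_{C^k}\le C_k\|f\|_{C^k}$ for $0\le t\le1$. This follows from the differentiability of stochastic flows [14]. Consequently,

$$\mathcal T_tf=\sum_{i<k}\frac{t^i}{i!}A^if+O\big(t^k\|f\|_{C^{2k}}\big).$$

**(F2)** If $A$ is elliptic, it has an invariant probability measure $\mu$ with smooth positive density. For $g\in C^{1/2}(M)$, the equation $AF=g-\mu(g)$ has a solution with $\|F\|_{C^{2,1/2}}\le C\|g\|_{C^{1/2}}$. This is the Fredholm alternative together with Schauder's estimate [15].

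We also need positive quadrature on scattered points, a classical tool [16]. Fix a norm on the space $\mathcal P_k$ of polynomials of degree at most $k$ on $\mathbb R^d$, and use the dual norm for functionals.

**Lemma 6.** *Given $k$ and $a>0$, there is $\eta_1>0$ such that for every $R\ge a$ there is $\eta_0>0$ with the following property. Let $\nu_0$ be a probability measure on the ball $B_R$ with density at least $a$ on $B_a$. Let $Y\subset B_{R+1}$ be a finite set such that every point of $B_R$ is within $\eta_0$ of $Y$. Then every linear functional on $\mathcal P_k$ within $\eta_1$ of $\nu_0$ is represented by a nonnegative measure on at most $\dim\mathcal P_k$ points of $Y$.*

*Proof.* By equivalence of norms, choose $\eta_1$ so that $a\int_{B_a}|p|\ge3\eta_1$ whenever $\|p\|=1$. If such a $p$ is nonnegative on $Y$ and $\eta_0$ is small, then $p\ge-\eta_1$ on $B_R$. Hence

$$\int p\,d\nu_0\ge\int|p|\,d\nu_0-2\eta_1\ge\eta_1,$$

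and the given functional is nonnegative on $p$. By Farkas' lemma it is a nonnegative combination of evaluations on $Y$. Carathéodory's theorem for cones bounds their number. ∎

## 6 Conclusion

For smooth, time-independent elliptic equations on closed manifolds, deep diffusion layers with a shared stochastic matrix have optimal error of order $N^{-3/d}$ along the evolution. Symmetric weights are limited to $N^{-2/d}$. The rate for general degenerate diffusions, and for weights that vary between layers, is not settled here.

# Supplementary Information

## A Proof of Theorem 1

The proof has three steps. First, accuracy over a unit time forces the short-time error to be almost of the form $(I-S_\tau)\chi$ with $\chi$ small. Second, this improves the bound on the fourth moment of the stationary walk. Third, the improved bound forces $\pi$ to fill $M$ down to a small scale, which requires many nodes.

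We may assume $E_\pi<1$, and we fix any $\delta\in(E_\pi,1]$. In this section $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, and $O(\cdot)$ for vectors is understood in that norm. We write $a\lesssim b$ for $a\le Cb$.

### A.1 Structure of the short-time error

The following is a quantitative form of the corrector argument in the Trotter–Kurtz theorem [12].

**Lemma 7.** *Let $\|g\|_{C^{m+2}}\le1$ and $0<\tau\in\mathbb T_K$. There is a vector $\chi$ with $\|\chi\|\lesssim\delta$ and*

$$(S_\tau-\mathcal T_\tau)g=(I-S_\tau)\chi+O(\delta\tau).$$

*Proof.* By (F1), fix $\lambda>0$ with $e^{-\lambda/2}\sup_{t\le1}\|\mathcal T_t\|_{C^m\to C^m}\le\frac12$. Put $J=\lfloor1/\tau\rfloor$ and $\kappa=e^{-\lambda\tau}$, so that $J\tau\in[\frac12,1]$. Define

$$\varphi=\tau^{-1}(I-\kappa^J\mathcal T_{J\tau})^{-1}(I-\kappa\mathcal T_\tau)g.$$

The inverse exists on $C^m$ by a Neumann series. Since $\mathcal T_\tau g-g=\int_0^\tau\mathcal T_tAg\,dt$, we have $\|\varphi\|_{C^m}\lesssim1$. Summing a geometric series gives $g=\tau\sum_{j=0}^{J-1}\kappa^j\mathcal T_{j\tau}\varphi$. Set

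$$\chi=\tau\sum_{j=0}^{J-1}\kappa^j(S_{j\tau}-\mathcal T_{j\tau})\varphi .$$

Then $\|\chi\|\lesssim\delta$ and $g+\chi=\tau\sum_{j=0}^{J-1}\kappa^jS_{j\tau}\varphi$. Therefore

$$(I-\kappa S_\tau)(g+\chi)=\tau(I-\kappa^JS_{J\tau})\varphi,\qquad (I-\kappa\mathcal T_\tau)g=\tau(I-\kappa^J\mathcal T_{J\tau})\varphi.$$

Subtracting gives $\kappa(S_\tau-\mathcal T_\tau)g=(I-\kappa S_\tau)\chi+O(\delta\tau)$. Divide by $\kappa$ and use $\kappa^{-1}=1+O(\tau)$. ∎

### A.2 The fourth moment

Let $(I_t)$ be the Markov chain with transition matrices $S_t$ and initial law $\pi$. Put $X_t=x_{I_t}$ and $D_\tau=(\mathbb E|X_\tau-X_0|^2)^{1/2}$.

Let $f,g$ be monomials on $\mathbb R^n$ of degree at most four, and let $\chi$ be the vector that Lemma 7 gives for $g$. By stationarity,

$$\langle f,(I-S_\tau)\chi\rangle=\mathbb E\big[(f(X_\tau)-f(X_0))\,\chi_{I_\tau}\big].$$

The Cauchy–Schwarz inequality now yields

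$$|\langle f,(S_\tau-\mathcal T_\tau)g\rangle|\lesssim\delta(\tau+D_\tau). \tag{4}$$

If $Q$ is normal, so is $I-S_\tau$. In that case $\|(I-S_\tau^*)f\|=\|(I-S_\tau)f\|\lesssim\tau+\delta$, and we obtain the stronger bound

$$|\langle f,(S_\tau-\mathcal T_\tau)g\rangle|\lesssim\delta(\tau+\delta). \tag{5}$$

The kernels $|y-x|^2$ and $|y-x|^4$ are fixed linear combinations of products $f(x)g(y)$ of such monomials. By (F1),

$$\mathcal T_\tau(|\cdot-x|^2)(x)\lesssim\tau,\qquad \mathcal T_\tau(|\cdot-x|^4)(x)\lesssim\tau^2,$$

where the second bound holds because $A(|\cdot-x|^4)(x)=0$. The first bound and the definition of $\delta$ give $D_\tau^2\lesssim\tau+\delta$. For $\tau\ge\delta$, estimates (4) and (5) then give

$$\mathbb E|X_\tau-X_0|^4\lesssim\begin{cases}\tau^2+\delta\sqrt\tau&\text{in general,}\\ \tau^2&\text{if $Q$ is normal.}\end{cases}$$

Define $\ell\in(0,1]$ by $\ell^2=\max(\delta^{2/3},1/K)$ for part 1, and by $\ell^2=\max(\delta,1/K)$ for part 2. In both cases $\delta\le\ell^2$ and

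$$\mathbb E|X_\tau-X_0|^4\lesssim\tau^2\qquad\text{for }\tau\in\mathbb T_K,\ \tau\ge\ell^2. \tag{6}$$

### A.3 Counting the nodes

Let $F\in C_b^3(\mathbb R^n)$, and let $p_x$ be its quadratic Taylor polynomial at $x$. Take $\tau$ as in (6). By stationarity, Taylor's formula and (6),

$$0=\mathbb E[F(X_\tau)-F(X_0)]=\mathbb E[p_{X_0}(X_\tau)-p_{X_0}(X_0)]+O(\tau^{3/2}\|F\|_{C^3}).$$

For $x\in M$, the coefficients of $p_x$ are $O(\|F\|_{C^2})$. Expanding it in monomials, we may replace $S_\tau$ by $\mathcal T_\tau$ in the last expectation at a cost $O(\delta\|F\|_{C^2})$. Moreover,

$$\mathcal T_\tau p_x(x)-p_x(x)=\tau AF(x)+O(\tau^2\|F\|_{C^2}).$$

Dividing by $\tau$ and writing $\pi(g)=\sum_i\pi_ig(x_i)$, we get

$$|\pi(AF)|\lesssim\frac{\ell^2}{\tau}\|F\|_{C^2}+\sqrt\tau\,\|F\|_{C^3}. \tag{7}$$

This holds for every real $\tau\in[\ell^2,1]$, because $[\tau,2\tau]$ contains a point of $\mathbb T_K$.

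Now suppose only that $\|F\|_{C^{2,1/2}}\le1$, and let $F_r$ be its mollification at scale $r$. Put $r_j=2^j\ell$, and choose $J$ with $r_J\in(\frac12,1]$. Write

$$F=(F-F_\ell)+\sum_{j=0}^JG_j,\qquad G_j=F_{r_j}-F_{r_{j+1}}\ \ (j<J),\qquad G_J=F_{r_J}.$$

The usual mollifier estimates give

$$\|F-F_\ell\|_{C^2}\lesssim\ell^{1/2},\qquad\|G_j\|_{C^2}\lesssim r_j^{1/2},\qquad\|G_j\|_{C^3}\lesssim r_j^{-1/2}.$$

Apply (7) to $G_j$ with $\sqrt\tau=\ell^{2/3}r_j^{1/3}\in[\ell,1]$. Both terms are $O(\ell^{2/3}r_j^{-1/6})$, so

$$|\pi(AF)|\lesssim\ell^{1/2}+\ell^{2/3}\sum_{j\ge0}r_j^{-1/6}\lesssim\ell^{1/2}. \tag{8}$$

Finally take $g(x)=\min_i|x-x_i|^{1/2}$. Its $C^{1/2}$ norm is bounded independently of the nodes, and $\pi(g)=0$. Solve $AF=g-\mu(g)$ by (F2), and extend $F$ to $\mathbb R^n$ using a tubular neighborhood and a cutoff. Then (8) gives $\mu(g)\lesssim\ell^{1/2}$.

On the other hand, $N$ balls of radius $cN^{-1/d}$ cover at most half of the mass of $\mu$. Thus $\mu(g)\ge cN^{-1/(2d)}$, and

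$$N^{-2/d}\le C_0\,\ell^2$$

for a constant $C_0$. If $K\ge2C_0N^{2/d}$, the maximum defining $\ell^2$ cannot be attained by $1/K$. Hence $\delta\ge cN^{-3/d}$ in part 1, and $\delta\ge cN^{-2/d}$ in part 2. Letting $\delta\downarrow E_\pi$ proves the theorem. ∎

## B Proof of Theorem 2

Since $E\le2$ for every network, including $Q=0$, we may assume that $h$ is small. We use constants $\eta$, $r$ and $\Lambda\ge2$, which will be chosen in that order. Put $\varepsilon=\Lambda h$ and $\tau=1/K$, with $\tau=0$ if $K=\infty$.

It suffices to treat $\tau\le\varepsilon^2/2$, which includes all $K\ge h^{-2}$. For smaller $K$, build a network of depth $jK\ge2\varepsilon^{-2}$ and merge each group of $j$ layers into one.

### B.1 Colors and corrector

Let $Z_1,\dots,Z_n$ be the orthogonal projections onto $TM$ of the coordinate vector fields of $\mathbb R^n$. For $\alpha\in\{1,\dots,n\}^3$ put $Z_\alpha=Z_{\alpha_1}Z_{\alpha_2}Z_{\alpha_3}$. A color is a pair $(s,\alpha)$ with $s=\pm1$, so there are $q=2n^3$ colors.

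Choose a maximal $8qh$-separated set of centers in $M$. The open balls of radius $4qh$ around them are disjoint. Each contains at least $q$ nodes: take $q$ points spaced $3h$ apart on a geodesic from the center, and a node within $h$ of each. Give these $q$ nodes different colors, and color all remaining nodes arbitrarily. Every color class then has fill distance at most $12qh$.

For a function $f$, define

$$\tilde f_i=f(x_i)+\frac\eta r\,\varepsilon^3\,s\,Z_\alpha f(x_i)\qquad\text{if node $i$ has color }(s,\alpha). \tag{9}$$

With $A_\tau=A+\frac\tau2A^2$, we will construct $Q$ such that, at every node,

$$Q\tilde f=A_\tau f+O(\varepsilon^3\|f\|_{C^5}). \tag{10}$$

### B.2 The weights at one node

Fix a node $x$ of color $(s_0,\alpha_0)$. Use scaled normal coordinates $y=\exp_x(\varepsilon\xi)$, with $\xi\in\mathbb R^d$. For small $h$, every color class is $C/\Lambda$-dense in any fixed ball of these coordinates. Let $p_f\in\mathcal P_4$ be the Taylor polynomial of $\xi\mapsto f(\exp_x(\varepsilon\xi))$.

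For a differential operator $W$ of order $j\le4$, the number $\varepsilon^jWf(x)$ is a linear functional of $p_f$. This functional is within $O(\varepsilon)$ of $p\mapsto W(D)p(0)$, where $W(D)$ is the principal part of $W$ frozen at $x$. In particular $A(D)=\sum\sigma_{i,j}(x)D_iD_j$.

Let $\nu_0$ be the uniform probability measure on the centered ellipsoid with covariance $2\sigma(x)$. For $p\in\mathcal P_4$,

$$\int p\,d\nu_0=p(0)+A(D)p(0)+G(D)p(0),\qquad G(D)=\frac1{24}\int(\xi\cdot D)^4\,d\nu_0(\xi).$$

By ellipticity, $\nu_0$ satisfies the hypotheses of Lemma 6 uniformly in $x$. Let $\eta_1$ be the resulting tolerance for $k=4$.

The operators $Z_\alpha(D)$ span the homogeneous cubic operators, uniformly in $x$. Hence there are vectors $z_\alpha\in\mathbb R^d$, with $|z_\alpha|\le C/\eta$, such that

$$2\eta\sum_\alpha(z_\alpha\cdot D)Z_\alpha(D)=\frac{\tau}{2\varepsilon^2}A(D)^2-G(D). \tag{11}$$

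For each color $b=(s,\alpha)$, choose a probability measure $\mu_b$ on at most $d+1$ nodes of that color, with mean $sz_\alpha$ and with support within distance $2$ of this mean. For large $\Lambda$ it exists by Lemma 6 with $k=1$, after a translation.

Define a linear functional $\nu$ on $\mathcal P_4$ by

$$\begin{aligned}\nu(p_f)={}&p_f(0)+\varepsilon^2A_\tau f(x)+q\eta\,\varepsilon^3s_0Z_{\alpha_0}f(x)\\&-2\eta\,\varepsilon^4\sum_\alpha z_\alpha\cdot\nabla Z_\alpha f(x)-r\sum_b\int\big(p_f-p_f(0)\big)\,d\mu_b .\end{aligned} \tag{12}$$

This is well defined, since every element of $\mathcal P_4$ is some $p_f$ and the right side depends only on $p_f$. By (11),

$$\|\nu-\nu_0\|\le C\eta+C_\eta(r+\varepsilon),$$

where $C$ does not depend on $\eta$, and neither constant depends on $r$ or $\Lambda$.

Choose $\eta$ with $C\eta\le\eta_1/3$. Then choose $r\le1/q$ with $C_\eta r\le\eta_1/3$, and then $\Lambda$ large enough for the applications of Lemma 6. For small $h$, that lemma represents $\nu$ by a nonnegative measure on boundedly many nodes of color $(s_0,\alpha_0)$, all with $|\xi|\le C$. From now on, constants may depend on these fixed choices.

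Testing (12) with constants shows that $\nu$ has mass one. The means of the $\mu_b$ sum to zero, so testing with linear polynomials shows that

$$\int\xi\,d\nu=O(\varepsilon). \tag{13}$$

We take the weights leaving $x$ to be the atoms of

$$\varepsilon^{-2}\Big(\nu+r\sum_b\mu_b\Big).$$

They are nonnegative and bounded in number. Their sum is at most $2\varepsilon^{-2}\le K$, so [Comparison Principle] holds.

### B.3 Cancellation and convergence

Let $\|f\|_{C^5}\le1$. All jumps have $|\xi|\le C$, so Taylor's formula gives

$$\varepsilon^2Qf(x)=\int\big(p_f-p_f(0)\big)\,d\Big(\nu+r\sum_b\mu_b\Big)+O(\varepsilon^5). \tag{14}$$

Next consider $\varepsilon^2Q(\tilde f-f)(x)$. The jumps of $\nu$ preserve the color, so by (13) they contribute $O(\varepsilon^5)$. The jumps of the $\mu_b$ contribute

$$\eta\,\varepsilon^3\sum_{(s,\alpha)}\Big[s\big(Z_\alpha f(x)+\varepsilon s\,z_\alpha\cdot\nabla Z_\alpha f(x)\big)-s_0Z_{\alpha_0}f(x)\Big]+O(\varepsilon^5).$$

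Summing over $s=\pm1$, we find

$$\varepsilon^2Q(\tilde f-f)(x)=2\eta\,\varepsilon^4\sum_\alpha z_\alpha\cdot\nabla Z_\alpha f(x)-q\eta\,\varepsilon^3s_0Z_{\alpha_0}f(x)+O(\varepsilon^5). \tag{15}$$

Adding (14) and (15) and using (12) proves (10).

Now let $\|f\|_{C^6}\le1$ and $u(t)=\mathcal T_tf$. For finite $K$, (F1) gives

$$u(t+\tau)=u(t)+\tau A_\tau u(t)+O(\tau^3),\qquad\|u(t+\tau)-u(t)\|_{C^3}\lesssim\tau.$$

Together with (9), (10) and $\tau\le\varepsilon^2$, this yields

$$(I+\tau Q)\tilde u(t)-\tilde u(t+\tau)=O(\tau\varepsilon^3).$$

The matrix $I+\tau Q$ is stochastic. Summing over the layers therefore gives $S_t\tilde f-\tilde u(t)=O(\varepsilon^3)$ in the maximum norm. For $K=\infty$, the same bound follows from $\partial_t\tilde u-Q\tilde u=O(\varepsilon^3)$ and Duhamel's formula.

Since $\tilde f-f$ and $\tilde u-u$ are also $O(\varepsilon^3)$, we conclude that $E\le Ch^3$. ∎

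## C Proofs of the additional results

**Proof of Corollary 3.** On these manifolds, the restrictions of polynomials of degree at most four form a finite-dimensional space $V$ that is invariant under $A$. Section A uses the error only on monomials in $V$ and on the associated functions $\varphi$, which also lie in $V$. It therefore suffices to bound the error at all times by the final error, for each member $f$ of an eigenbasis of $V$.

Write $Af=-\lambda f$ and take $\pi$ uniform. If $K$ is even, first replace the layer by its square and $K$ by $K/2$. After this, the layer can have negative eigenvalues only when $K$ is odd.

On an eigenvector of $Q$, let $S_t$ act by the scalar $\theta_t$. Either $\theta_t=\theta_1^t$ with $\theta_1\in[0,1]$, or $\theta_1<0$ and $|\theta_t|\le1$. In the first case we use $|y^t-1|\le|y-1|$ for $y\ge0$ and $0<t\le1$. In the second case we use $|\theta_1-e^{-\lambda}|\ge e^{-\lambda}$. Either way,

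$$|\theta_t-e^{-\lambda t}|\le2e^{\lambda}\,|\theta_1-e^{-\lambda}|.$$

The spectral theorem gives $\|(S_t-\mathcal T_t)f\|\le2e^\lambda\|(S_1-\mathcal T_1)f\|$ in $L^2(\pi)$. The proof of part 2 of Theorem 1 now applies. ∎

**Proof of Proposition 4.** We may assume that $h$ is small. Let $K\le(\Lambda h)^{-2}$, with $\Lambda$ to be chosen. Pick an integer $j$ such that $\tau=1/(jK)$ lies in $[\Lambda^2h^2,2\Lambda^2h^2]$, and put $\varepsilon=\sqrt\tau$.

At a node $x$, use the coordinates $\xi$ of Section B.2 and a smooth cutoff $\zeta$ equal to one on a fixed neighborhood of $x$. Define a functional on $\mathcal P_{m-1}$ by

$$p\longmapsto p(0)+\mathcal T_\tau\big(\zeta\,(p(\xi)-p(0))\big)(x).$$

By the expansion in (F1), it converges as $\varepsilon\to0$, uniformly in $x$, to integration against the centered Gaussian with covariance $2\sigma(x)$.

Apply Lemma 6 with $\nu_0$ equal to this Gaussian conditioned on $B_R$. Since $\eta_1$ does not depend on $R$, we can take $R$ large, then $\Lambda$ large, and then $h$ small. This represents the functional by a probability measure on the nodes. Use these measures as the rows of a stochastic matrix $P$.

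The same expansion for even moments, with the Cauchy–Schwarz inequality, gives $\mathcal T_\tau(|\cdot-x|^m)(x)\lesssim\varepsilon^m$. Taylor's formula then yields $|Pf-\mathcal T_\tau f|\lesssim\varepsilon^m\|f\|_{C^m}$ at every node. Over at most $\varepsilon^{-2}$ steps the error is $O(\varepsilon^{m-2})$, so $P^j$ is the required layer. ∎

**Proof of Proposition 5.** Lemma 7 and estimate (4) did not use ellipticity. Take $\delta>E_\pi$. We may assume that $\delta+1/K$ is small, since $\rho$ is bounded.

For pure convection, $\mathcal T_\tau(|\cdot-x|^2)(x)\lesssim\tau^2$. Thus (4) gives $D_\tau^2\lesssim\tau^2+\delta(\tau+D_\tau)$, and so $D_\tau\lesssim\tau$ for $\tau\ge\delta$.

Testing with the coordinate functions of $\mathbb R^n$ gives

$$\mathbb E|X_\tau-X_0|\ge\tau\min|v|-C(\tau^2+\delta).$$

Choose $\tau\in\mathbb T_K$ with $C_1\delta\le\tau\le C_1\delta+1/K$, where $C_1$ is a large constant. The right side is then at least $c\tau$. Every nonzero displacement has length at least $c\rho$, and therefore

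$$c\tau\le\mathbb E|X_\tau-X_0|\lesssim D_\tau^2/\rho\lesssim\tau^2/\rho.$$

Hence $\rho\lesssim\tau\lesssim\delta+1/K$. Letting $\delta\downarrow E_\pi$ finishes the proof. ∎
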